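# Competitive Sequencing with Correlated Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling builds an interruptible system from an algorithm that needs its running time in advance. Angelopoulos, Arsénio and Kamali showed that staggered geometric strategies are optimal when any $f$ out of $p$ processors may fail and each processor must be $r$-robust on its own. We ask whether this remains true for *correlated* faults, where the possible sets of surviving processors form an arbitrary hypergraph.

The answer depends on the robustness. For $r=4$ geometric schedules are always optimal, and the optimal acceleration ratio is $2^{2-1/\chi_c}$, where $\chi_c$ is a circular chromatic number of the hypergraph. For every $r>4$ they are not. Geometric schedules improve on the single-processor ratio 4 by $\Theta(1/\chi)$, where $\chi$ is the chromatic number. General schedules can improve on it by order $\chi^{-2/3}$, and never by more. Moreover, the fractional chromatic number determines the optimal improvement up to a factor $O(\log^{2/3}p)$, and this is tight.

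The same phenomenon occurs with noisy queries. If $k/2+d$ out of $k$ static queries may be answered wrongly, where $1\le d\le\sqrt k$, then the optimal ratio is $4-\Theta(d^{-2})$ for $r=4$, and $4-\Theta(d^{-4/3})$ for every fixed $r>4$.

*Keywords:* Competitive analysis, contract scheduling, robustness, fault tolerance, fractional and circular colouring.

## 1. Introduction

A contract algorithm returns a useful answer only if it runs for the whole time allotted to it. Russell and Zilberstein [2] made such algorithms interruptible by executing them repeatedly with increasing lengths. The *acceleration ratio* of the resulting schedule is the worst-case quotient of the interruption time by the longest length completed so far. On one processor the best ratio is 4, attained by doubling.

Geometric schedules are also optimal for several processors and several problem instances [3, 4]. Faulty processors were considered by Kupavskii and Welzl [5], and by Angelopoulos and Kamali [7] in the context of online bidding. The work closest to ours is that of Angelopoulos, Arsénio and Kamali [1], who introduced *robust fault-tolerant* scheduling. Here one minimizes the ratio under any $f$ faults among $p$ processors, subject to each processor having ratio at most $r$ on its own. They proved that a geometric schedule is again optimal. Geometric schedules can be suboptimal for certain average-case measures [8], but our concern is the worst case.

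### 1.1. Competitive sequencing with correlated faults

In these models only the number of faults matters. However, processors that share a rack or a power supply tend to fail together. In distributed computing, such dependencies are described by listing the sets that may fail, or those that may survive [9, 10].

Accordingly, a *fault pattern* is a nonempty family $\mathcal H$ of subsets of the $p$ processors, called *survivor sets*. An adversary chooses the interruption time and a survivor set, and only the contracts completed on that set are available. We write $\mathtt{acc}_r(\mathcal H)$ for the best ratio achievable when each processor is $r$-robust. The problem of [1] is the case in which $\mathcal H$ consists of all sets of size $p-f$.

There is a second reason to study fault patterns. In [1], a schedule with $k$ error-free queries is analyzed as a system of $2^k$ virtual processors. We will see that scheduling with *noisy* static queries is exactly a fault pattern on these processors. This leads to the following question, which to our knowledge has not been asked.

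*Which properties of a fault pattern govern its acceleration ratio, and are geometric schedules still optimal?*

### 1.2. Contribution

**Results.** Let $\chi_f\le\chi_c\le\chi$ be the fractional, circular and ordinary chromatic numbers of $\mathcal H$ (Definition 1). We first place $\mathtt{acc}_r(\mathcal H)$ between the values of one explicit function at $\chi_f$ and at $\chi_c$ (Theorem 4). This solves every pattern with $\chi_f=\chi_c$, including that of [1]. For $r=4$ we solve all patterns (Theorem 5):
$$\mathtt{acc}_4(\mathcal H)=2^{2-1/\chi_c}.$$
For graphs, the exact solution extends to a range of $r$ above 4 (Theorem 6).

Our main result concerns the *saving* $\Delta_r=4-\mathtt{acc}_r(\mathcal H)$. The best geometric schedule saves $\Theta(1/\chi)$, even if each processor has its own base. For every fixed $r>4$, we show that up to constant factors (Theorems 8 and 10)
$$\max\left\{\frac1\chi,\ \frac{1}{\chi_f\log^{2/3}p}\right\}\ \lesssim\ \Delta_r\ \lesssim\ \min\left\{\frac1{\chi^{2/3}},\ \frac1{\chi_f}\right\}. \tag{1}$$
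Each of the four bounds is attained by a family of graphs. The optimal saving can exceed the geometric one by a factor of order $\log p$, and by no more (Theorem 13).

We give two applications. First, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a better approximation factor than doubling on all processors (Corollary 9). Second, we find the order of the optimal saving for static queries when a small *majority* of the responses may be wrong (Theorem 15). The guarantees of [1, 6, 7] for noisy queries require that at most half be wrong.

**Techniques.** At each time, the processors that miss the target ratio must form an independent set. A schedule therefore resembles a colouring spread over time. Connections of this kind are known for resource-sharing systems [11, 12], and they suggest the results of Section 3.

The new ingredient is the construction of Section 5. We divide time into tiny cells and give each cell to a random independent set. Each processor must perturb the doubling strategy so that it misses the target only in its own cells. We find such a perturbation by following all candidates at once and proving that they make progress on average.

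## 2. Preliminaries

A *strategy* is an increasing sequence $(x_i)$ of lengths, executed consecutively. We denote by $S_i$ the completion time of $x_i$, and by $\ell(T)$ the largest length completed by time $T$. Interruptions satisfy $T\ge1$, and each strategy completes a contract by time 1. For convenience we allow an initial idle period; removing it can only increase $\ell$. Our constructions specify $S_i$ for all $i\in\mathbb Z$, and are started at a sufficiently negative index.

A strategy is *$r$-robust* if $T\le r\ell(T)$ for all $T\geq 1$. Throughout, $4\le r<\infty$. Let $\zeta_1\le\zeta_2$ be the roots of $\zeta^2=r(\zeta-1)$, and note that $1/\zeta_1+1/\zeta_2=1$.

A *schedule* assigns an $r$-robust strategy to each processor. Its acceleration ratio is
$$\sup_{T\ge1}\ \max_{H\in\mathcal H}\ \frac{T}{\max_{j\in H}\ell_j(T)},$$
and $\mathtt{acc}_r(\mathcal H)$ is the infimum over all schedules. A schedule is *geometric* if each processor $j$ uses lengths $(a_jb_j^i)_i$. We write $\Delta^{\rm geo}_r$ for the best saving of a geometric schedule. We assume that survivor sets have at least two elements, since otherwise $\mathtt{acc}_r=4$.

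**Definition 1.** A set of processors is *independent* if it contains no survivor set.

- $\chi$ is the least number of independent sets that cover all processors.
- $\chi_f$ is the least $q$ such that some random independent set contains each processor with probability at least $1/q$.
- $\chi_c$ is the infimum of all $q$ for which the processors can be given half-open unit arcs on a circle of length $q$, so that the processors covering any point form an independent set.

For graphs these are the usual parameters [13]. We have $1<\chi_f\le\chi_c\le\chi$, and $\chi\le(1+\ln p)\chi_f$ by [14].

Given a target ratio $c$, we call a processor *late* at $T$ if $T>c\,\ell(T)$.

**Observation 2.** *A schedule has ratio at most $c$ if and only if, at every time, the late processors form an independent set.*

We mostly work in *log-time* $\ln T$. For a strategy, put
$$t_i=\ln S_i,\qquad g_i=t_i-t_{i-1},\qquad u_i=x_i/S_i=1-e^{-g_i}.$$
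The next lemma is a local form of [1, Theorem 5].

**Lemma 3.** *In an $r$-robust strategy, $\ln\zeta_1\le g_i\le\ln\zeta_2+o(1)$ as $i\to\infty$.*

*Proof.* For large $i$ we have $S_{i+1}\le rx_i$, hence
$$u_{i+1}\le 1-\frac1{ru_i}. \tag{2}$$
The map $u\mapsto1-1/(ru)$ is increasing, has fixed points $1/\zeta_2\le1/\zeta_1$, and lies below the identity outside the interval between them. Its iterates from 1 decrease to $1/\zeta_1$, and its iterates from below $1/\zeta_2$ become nonpositive. Thus $1/\zeta_2\le u_i\le1/\zeta_1+o(1)$, which is the claim. □

## 3. Optimality of geometric schedules

For $q>1$, define
$$\Gamma_r(q)=\min_{\zeta_1\le B\le\zeta_2}\frac{B^{2-1/q}}{B-1}.$$
As a function of $B>1$, the fraction decreases up to $B=1+q/(q-1)>2$, and then increases.

**Theorem 4.** *For every fault pattern, $\Gamma_r(\chi_f)\le\mathtt{acc}_r(\mathcal H)\le\Gamma_r(\chi_c)$. The upper bound holds for geometric schedules.*

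*Proof.* Take arcs as in Definition 1 on a circle of length $q$, and rescale the circle to length $\ln B$, where $B\in[\zeta_1,\zeta_2]$. Write the arc of processor $j$ as $[\varphi_j-(\ln B)/q,\varphi_j)$. Let this processor complete contracts at the times $S_i=e^{\varphi_j}B^i$. Its robustness is $B^2/(B-1)\le r$. For $c=B^{2-1/q}/(B-1)$ we have $cx_i=S_{i+1}B^{-1/q}$. So the processor is late only when $\ln T$ modulo $\ln B$ lies in its arc, and Observation 2 gives the upper bound.

Suppose now that a schedule has ratio $c<\Gamma_r(\chi_f)$. By continuity, there are $q\in(1,\chi_f)$ and $\delta>0$ such that $c<B^{2-1/q}/(B-1)$ for all $B\in(1,\zeta_2+\delta]$. By Lemma 3, every processor satisfies
$$\ln(cu_i)\le(1-1/q)g_i$$
for large $i$. The log-times in $[t_i,t_{i+1})$ at which it is not late have measure at most $\max\{0,\ln(cu_i)\}$. Hence, at a uniformly random log-time in $[0,\Lambda]$, each processor is late with probability at least $1/q-o(1)$ as $\Lambda\to\infty$. This gives $\chi_f\le q$, a contradiction. □

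**Theorem 5.** *For every fault pattern, $\mathtt{acc}_4(\mathcal H)=\Gamma_4(\chi_c)=2^{2-1/\chi_c}$.*

*Proof.* Consider a schedule of ratio $c=4e^{-\varepsilon}$ with $\varepsilon>0$. Theorem 4 gives $c>2$, so $\varepsilon<\ln2$. By Lemma 3, every processor has $g_i\to\ln2$, and hence $S_{i+1}/x_i\to4$.

Choose log-times $\lambda_n\to\infty$ such that, for each processor $j$, the distance from $\lambda_n$ to its next completion converges to some $\varphi_j$. If $t$ lies in $(\varphi_j-\varepsilon,\varphi_j)$ modulo $\ln 2$, then $j$ is late at $\lambda_n+t$ for all large $n$. So the processors whose open arcs contain a given point are independent. Moving the point slightly shows the same for half-open arcs. Thus $\chi_c\le(\ln2)/\varepsilon$, that is, $c\ge2^{2-1/\chi_c}$. □

For graphs, geometric schedules remain optimal slightly beyond $r=4$. The proof is in Appendix A.

**Theorem 6.** *If $\mathcal H$ is a graph and $\zeta_2^{1-1/\chi_c}\le\zeta_1$, then $\mathtt{acc}_r(\mathcal H)=\Gamma_r(\chi_c)$.*

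The condition holds whenever $r-4$ is at most a small constant times $\chi^{-2}$. For 3-colourable graphs it holds for all $r\le4.079$.

**Example 7.** If any $f\le p-2$ processors may fail, then $\chi_f=\chi_c=p/(p-f-1)$. Substituting $B=b^p$ in Theorem 4 recovers [1, Theorems 22 and 24]. Theorem 4 also solves all perfect graphs and all cycles, for every $r$. For instance, if five processors form a ring in which some two neighbours survive, the optimal ratio is $\Gamma_r(5/2)$. This is about 3.031 for $r=4$, and about 2.882 for large $r$.

## 4. Limits on the saving

**Theorem 8.** *For every fault pattern and every $r\ge4$, with absolute implied constants:*

1. $2/\chi\le\Delta_r^{\rm geo}=O(1/\chi)$;
2. $\Delta_r\le6/\chi_f$;
3. $\Delta_r=O(\chi^{-2/3})$.

*Proof.* The schedule of Theorem 4 with $B=2$ and $q=\chi$ saves $4(1-2^{-1/\chi})\ge2/\chi$. For part 2, note that $\Gamma_r(q)\ge4\cdot3^{-1/q}\geq 4-6/q$ if $q\ge2$, because the unconstrained minimizer has $B\le3$. If $\chi_f<2$, use $\Delta_r\le3$.

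For the remaining bounds, take a schedule of ratio $c=4e^{-\varepsilon}$, where $0<\varepsilon\le\ln4$. Its saving is at most $4\varepsilon$. Consider the grid of log-times $t+j\varepsilon/2$, $0\le j\le J$, with $t$ large. If every processor is late at some grid point, then $\chi\le J+1$ by Observation 2.

*Geometric schedules.* Here $S_{i+1}/x_i$ tends to a limit that is at least 4. Each processor is therefore late during the $\varepsilon/2$ units of log-time before each completion with large index. Let $J=\lceil(2\ln4)/\varepsilon\rceil$. A processor with a completion in $(t,t+J\varepsilon/2]$ is late at the preceding grid point. Any other processor is late at the last grid point. Hence $\chi=O(1/\varepsilon)$.

*General schedules.* We use a recurrence familiar from searching at a bounded distance [15]. Write $c'=4e^{-\varepsilon/2}=4\cos^2\theta$ with $0<\theta\le\pi/4$. Then $\theta^2\ge1-e^{-\varepsilon/2}\ge\varepsilon/4$.

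Suppose that a processor is late at no grid point. Then $T\le c'\ell(T)$ throughout the window spanned by the grid. Let $m,\dots,m+n-1$ index its completions in the window. Inequality (2) holds for consecutive ones, with $c'$ in place of $r$. Starting from $u_m\le1$ and using $u_i>0$, induction gives
$$u_{m+j}\le\frac{\sin((j+2)\theta)}{2\cos\theta\,\sin((j+1)\theta)}\quad\text{and}\quad(j+2)\theta<\pi\qquad(0\le j<n).$$
So the completions split the window into $n+1<\pi/\theta$ pieces. Each piece has log-length at most $\ln4$, since on it $\ell$ is at most the time at which the piece begins. Thus $J\le4\pi(\ln4)\varepsilon^{-3/2}$. For any larger $J$ every processor is late at some grid point, so $\chi=O(\varepsilon^{-3/2})$. □

By Theorem 4, the optimal ratio always lies in $[\zeta_1,4]$. It is hard to tell the two ends of this interval apart.

**Corollary 9.** *Fix $r\ge4$ and a small $\delta>0$. Given a list of survivor sets, it is NP-hard to distinguish $\mathtt{acc}_r\le\zeta_1+\delta$ from $\mathtt{acc}_r\ge4-\delta$.*

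*Proof.* Guruswami and Lee [16] proved the following for all fixed $q,Q\ge2$. It is NP-hard to distinguish hypergraphs that have a $q$-colouring in which every edge contains all colours from hypergraphs with $\chi>Q$.

In the first case, give each colour class the complement of one of $q$ equal parts of a circle. This shows $\chi_c\le q/(q-1)$, so $\mathtt{acc}_r\le\zeta_1\zeta_2^{1/q}$. In the second case, $\mathtt{acc}_r\ge4-O(Q^{-2/3})$. Take $q$ and $Q$ large. □

## 5. Beyond geometric schedules

**Theorem 10.** *For every $r>4$ there is $a_r>0$ such that every fault pattern on $p$ processors satisfies*
$$\Delta_r\ge\frac{a_r}{\chi_f\,(\ln p)^{2/3}}.$$

**Overview of the proof.** Think of the deviation $t_i-i\ln2$ from doubling as the height of a body in round $i$. While a processor meets a target $c<4$, this height accelerates downwards. Being late for a short interval gives it an upward impulse. We allow each processor to be late only in cells that it owns, and the owners of each cell form an independent set.

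We first work in a falling frame, where there is no gravity. There we show that each processor can gain a large upward speed from its own cells (Lemma 12). We then close its trajectory into a periodic one by a long free flight, and convert the heights into completion times.

**Analysis.** Let $K$ be the least multiple of 32 with $K^2\ge128\chi_f$, and put
$$L=\lceil(\ln p)^{1/3}\rceil,\qquad R=KL,\qquad W=KL^2.$$
A *cell* consists of a round $i\in\{1,\dots,R\}$ and an interval of heights $[a,a+1)$ with $a\in\mathbb Z$. For each round and each residue of $a$ modulo $W$, draw a set from the distribution that defines $\chi_f$, with all draws mutually independent. The members of this set *own* the corresponding cells.

**Definition 11.** An *ascent* for a processor is a real sequence $Z_{-1},Z_0,\dots,Z_R$, with slopes $e_i=Z_i-Z_{i-1}$, such that:

- (a) $e_0=0$, $e_R\ge L/64$, $|e_i|\le L$ for all $i$, and $0\le Z_R<W$;
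- (b) for $1\le i\le R$, either $e_i\le e_{i-1}$, or the interval $(Z_{i-1}+e_{i-1},Z_i)$ lies in a cell of round $i$ that the processor owns.

**Lemma 12.** *Each processor has an ascent with probability at least $1-e^{-2L^3}$. The ascent can be taken from a fixed set of at most $W2^{KL}$ sequences.*

*Proof.* Divide the rounds into $L$ blocks of $K$ rounds. Heights at the ends of blocks will be integers.

*Step 1: crossing one block.* Consider the straight segment from height $w$ at the start of a block to height $F$ at its end, of slope $e=(F-w)/K$. Call it *lucky* if it meets an owned cell in the $s$-th round of the block, for some $K/4<s\le K/2$.

Suppose that we enter the block at height $w$ with slope at least $e$. We claim that, subject to (b), we can reach any height $w'\le F$, and any $w'\le F+K/4$ if the segment is lucky. Moreover, the final slope is at least $(w'-w)/K$, and the slope increases at most once, by at most 1.

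For $w'\le F$, go straight. Otherwise, let $[a,a+1)$ be the owned cell and put $e'=(a-w)/s$, so that $e-4/K<e'\le e$. Use slope $e'$ in the first $s-1$ rounds and slope $e'+\eta$ afterwards, where
$$\eta=\frac{w'-w-Ke'}{K-s+1},\qquad 0<\eta\le\frac{K/4+4}{K/2}\le1 .$$
This route ends at $w'$. Its slope increases only in round $s$, where the interval in (b) is $(a,a+\eta)$. The claim follows.

*Step 2: following all heights at once.* We define maps $\mathbb Z\to\mathbb Z$. Let $\pi_0(w)=w$, and for $j=1,\dots,L$ let
$$F_j(w)=2w-\pi_{j-1}(w).$$
Call $w$ lucky in block $j$ if the segment from $w$ to $F_j(w)$ is lucky. Put $G_j(w)=F_j(w)+K/4$ in that case, and $G_j(w)=F_j(w)$ otherwise. Finally, let
$$\pi_j(w')=\min\{w:G_j(w)\ge w'\}.$$
All these maps commute with translation by $W$, and each $\pi_j$ is nondecreasing.

Given any $w_L$, define $w_{j-1}=\pi_j(w_j)$ for $j=L,\dots,0$. Then $w_j\le G_j(w_{j-1})$, and $F_j(w_{j-1})-w_{j-1}=w_{j-1}-w_{j-2}$. Applying Step 1 to the blocks in order gives a sequence through $w_0,\dots,w_L$ that satisfies (b), with $e_0=0$ and $e_R\ge(w_L-\pi_L(w_L))/K$.

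Let $\mu_j$ be the mean of $w-\pi_j(w)$ over a period, so $\mu_0=0$. It suffices to show that $\mu_L\ge KL/64$. Indeed, some $w_L\in[0,W)$ then gives $e_R\ge L/64$. The increases of the slope sum to at most $L$, so also $|e_i|\le L$.

Write $F^*(w)=\max_{v\le w}F_j(v)$ and $G^*(w)=\max_{v\le w}G_j(v)$. We have $\pi_j(w')\le w$ if and only if $w'\le G^*(w)$. Consider the array
$$\mathbf 1[w'\le G^*(w)]-\mathbf 1[w'\le w].$$
Its sum over $w$ is $w'-\pi_j(w')$, its sum over $w'$ is $G^*(w)-w$, and it is invariant under translating both indices by $W$. Therefore $\mu_j$ is the mean of $G^*(w)-w$. Since $F^*\ge F_j$, and $F_j(w)-w$ has mean $\mu_{j-1}$, we obtain
$$\mu_j\ge\mu_{j-1}+\operatorname{mean}(G^*-F^*). \tag{3}$$
Note that $G^*\ge F^*$ everywhere.

*Step 3: the gain in one block.* Condition on the first $j-1$ blocks, which determine $F_j$. Call $w$ a *record* if $F_j(w)>F^*(w-1)$. As $\pi_{j-1}$ is nondecreasing, $F_j(w)\le F_j(w-1)+2$. So the values of $F_j$ at consecutive records differ by 1 or 2, and each period contains at least $W/2$ records.

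Take $W/2$ consecutive records and split them, in order, into $16L^2$ groups of $K/32$. The segments of distinct records are at least 1 apart at both ends, and hence in every round. This includes translates of our records by multiples of $W$. So the chosen segments meet cells that are distinct modulo $W$.

Each group thus tests $(K/32)(K/4)\ge\chi_f$ cells, and different groups test different cells. Consequently the groups contain a lucky record independently, each with probability at least $1-1/e>1/2$.

Suppose that a group contains a lucky record $w$. Each of the $K/32$ records $v$ that follow the group satisfies
$$F^*(v)\le F_j(w)+K/8\qquad\text{and}\qquad G^*(v)\ge F_j(w)+K/4.$$
Over all groups, these records $v$ are distinct modulo $W$. So each such group contributes at least $(K/32)(K/8)/W=K/(256L^2)$ to the mean in (3).

Over all blocks, the number of such groups stochastically dominates $\mathrm{Bin}(16L^3,1/2)$. By Hoeffding's inequality it is at least $4L^3$, except with probability at most $e^{-2L^3}$. When it is, $\mu_L\ge KL/64$.

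*Counting.* The $L$ integers $K/4-(w_j-2w_{j-1}+w_{j-2})$ are nonnegative and have sum at most $KL/4$. Together with $w_L$, they determine all $w_j$. Each block then has at most $K/4+1$ possible routes. This gives at most $W\,2^{(K/4+1)L}(K/4+1)^L\le W2^{KL}$ ascents. □

*Proof of Theorem 10.* Since $pe^{-2L^3}<1$, we can fix the owners so that every processor has an ascent. We convert each ascent into a strategy.

*Closing the trajectory.* Put $E=L/64$ and $n=300R$. Extend the ascent by $e_i=e^*$ for $R<i<n$, and $e_n=E/2$. Choose $e^*$ so that $Z_n-Z_0=3En/4$, that is,
$$(n-R-1)(e^*-3E/4)=3ER/4+E/4-(Z_R-Z_0).$$
The right-hand side has absolute value at most $65ER$, and $n-R-1\ge260R$. Hence $E/2\le e^*\le E$, and the slopes do not increase after round $R$.

Let $\kappa=E/(2n)=1/(38400K)$, and define
$$P_i=\tfrac34Ei-\tfrac12\kappa\, i(n-i),\qquad Y_i=Z_i-P_i,\qquad v_i=Y_i-Y_{i-1}.$$
The frame $P$ is the same for all processors. We have $Y_n=Y_0$ and $v_n=v_0$, so $Y$ extends to an $n$-periodic sequence with
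$$v_i-v_{i-1}=e_i-e_{i-1}-\kappa. \tag{4}$$
Here and below, in expressions involving $e$, $Z$ or $P$, we first reduce $i$ modulo $n$ to $\{1,\dots,n\}$. Since $0\le P_i-P_{i-1}\le L$, we have $|v_i|\le2L$ and $|Y_i|\le|Y_R|+2Ln\le602W$.

*The strategy.* Set
$$\gamma=\min\left\{\frac{\kappa}{16L^2},\ \ln\frac r4\right\},\qquad c=4e^{-\gamma\kappa/2},\qquad t_i=i\ln2+\gamma Y_i .$$
The contract completed at time $e^{t_i}$ has length $x_i=e^{t_i}(1-e^{-\gamma v_i}/2)$. As $|\gamma v_i|\le1/10$, these lengths increase.

For $|\xi|\le1/10$ we have $\ln(2-e^{-\xi})\ge\xi-2\xi^2$. Also, $2(\gamma v_i)^2\le\gamma\kappa/2$. Using (4),
$$\ln(cx_{i-1})\ \ge\ i\ln2+\gamma(Y_{i-1}+v_{i-1}-\kappa)\ =\ t_i-\gamma(e_i-e_{i-1}). \tag{5}$$
Since $e_i-e_{i-1}\le1$, the robustness is at most $ce^\gamma\le r$.

By (5), within $[t_{i-1},t_i)$ the processor is late only at log-times
$$i\ln2+\gamma(z-P_i)\qquad\text{with}\qquad Z_{i-1}+e_{i-1}<z<Z_i.$$
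By (b), every such height $z$ lies in a cell of round $i$ that the processor owns. These log-times are within $\gamma(602W+1)<0.01$ of $i\ln2$, so a log-time determines both $i$ and $z$. Thus all processors that are late at a given time own a common cell, and form an independent set.

By Observation 2 the ratio is at most $c$. Finally,
$$4-c\ge\gamma\kappa=\Omega_r\!\left(\frac1{K^2L^2}\right),$$
where $K^2=O(\chi_f)$ and $L^2=O((\ln p)^{2/3})$. □

This completes the proof of (1). Complete graphs have $\chi=\chi_f$, so they attain the bounds $1/\chi$ and $1/\chi_f$. The other two bounds are attained by the Kneser graph $KG(3m,m)$, whose vertices are the $m$-subsets of a $3m$-set and whose edges join disjoint subsets.

**Theorem 13.** *Fix $r>4$.*

1. *The graph $KG(3m,m)$ has $\Delta_r=\Theta(m^{-2/3})$, whereas $\Delta_r^{\rm geo}$ and $\Delta_4$ are $\Theta(1/m)$.*
2. *The maximum of $\Delta_r/\Delta_r^{\rm geo}$ over fault patterns on $p$ processors is $\Theta(\log p)$, even for graphs.*

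*Proof.* The subsets that contain a uniformly random element form an independent set, so $\chi_f\le3$. Also $\ln p=\Theta(m)$, and $\chi=m+2$ by Lovász's theorem [17]. Part 1 follows from Theorems 5, 8 and 10.

For part 2, Theorem 8 gives $\Delta_r/\Delta_r^{\rm geo}\le3\chi/\chi_f\le3(1+\ln p)$. Conversely, take the schedule of Theorem 10 for $KG(3m,m)$, and identify vertices that have the same ascent. No loop is created, since one strategy cannot have ratio below 4. The resulting graph still has $\Delta_r=\Omega(m^{-2/3})$. Its chromatic number is at least $m+2$, so $\Delta_r^{\rm geo}=O(1/m)$. By Lemma 12 it has only $2^{O(m^{1/3})}$ vertices. Adding isolated vertices gives the claim for all large $p$. □

## 6. Sequencing with a majority of erroneous responses

We now consider the noisy query model of [1, 6] with *static* queries. The $k$ queries are fixed in advance, so they define a string $C(T)\in\{0,1\}^k$ of correct responses. The scheduler receives a string $y$ within Hamming distance $\tau$ of $C(T)$, and runs an $r$-robust strategy $X_y$. Its ratio is the worst case over $T$ and $y$.

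Recall that a *covering code* of radius $\tau$ is a subset of $\{0,1\}^k$ that meets every Hamming ball of radius $\tau$.

**Observation 14.** *The optimal ratio with $k$ static queries and at most $\tau<k$ errors is $\mathtt{acc}_r(\mathcal H_{k,\tau})$, where the processors of $\mathcal H_{k,\tau}$ are the strings in $\{0,1\}^k$ and its survivor sets are the covering codes of radius $\tau$.*

*Proof.* Given the strategies $X_y$, the queries can be chosen to achieve ratio $c$ if and only if, for every $T$, some ball of radius $\tau$ contains no late string. Its centre then serves as $C(T)$. This says that the late strings never form a covering code, which is the condition of Observation 2. □

**Theorem 15.** *Let $k\ge5$, and let $\tau=k/2+d$ be an integer with $1\le d\le\sqrt k$. The optimal ratio with $k$ static queries and at most $\tau$ errors is*
$$4-\Theta(d^{-2})\ \text{ for } r=4,\qquad 4-\Theta(d^{-4/3})\ \text{ for each fixed } r>4 .$$
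*If all strategies must be geometric, it is $4-\Theta(d^{-2})$ for every $r$.*

*Proof.* We first show that $\chi=\Omega(d^2)$. A cover by $\chi$ independent sets gives strings $C_1,\dots,C_\chi$ such that every $y$ is at distance more than $\tau$ from one of them. Spencer [18] proved that any $N$ subsets of a finite ground set have discrepancy $O(\sqrt N)$. Apply this to the sets of zeros and the sets of ones of the $C_j$. We obtain a string within distance $k/2+O(\sqrt\chi)$ of every $C_j$, so $d=O(\sqrt\chi)$.

Next, let $m=\max\{5,\lceil d^2\rceil\}\le k$. The *type* of a string consists of its first $m$ bits and the majority value of its other bits, with ties resolved as 0. Define a pattern on the at most $2^{m+1}$ types, in which a set of types is independent if the strings of those types do not form a covering code. Schedules and colourings of this pattern lift to $\mathcal H_{k,\tau}$.

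Choose a string $C$ whose first $m$ bits are uniform and whose other bits all equal one further uniform bit $\beta$. Consider the types that differ from $C$ in more than $m/2+d$ of the first $m$ bits and have majority value $1-\beta$. All their strings are at distance more than $\tau$ from $C$, so these types form an independent set. It contains any given type with probability at least
$$\tfrac12\Pr\left[\mathrm{Bin}(m,\tfrac12)>m/2+\sqrt m\right].$$
This is positive for every $m\ge5$ and has a positive limit. Hence the pattern on types has $\chi_f=O(1)$ and $\ln p=O(d^2)$.

It follows that $\chi(\mathcal H_{k,\tau})=\Theta(d^2)$, and Theorem 10 gives $\Delta_r=\Omega(d^{-4/3})$ for $r>4$. Theorems 5 and 8 give the remaining bounds. □

## 7. Discussion

Under correlated faults, the robustness requirement decides which kind of schedule is best. At $r=4$ every processor must eventually double, and scheduling reduces to circular colouring. Any fixed additional slack lets processors vary their phases over time, which on suitable patterns increases the saving by an unbounded factor.

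For $r>4$, the bounds in (1) are tight in the worst case, but they do not determine the saving of every individual pattern. Our constants are also far from optimized, and we do not know the smallest pattern on which geometric schedules fail. For graphs, they are optimal when $r-4$ is a small multiple of $\chi^{-2}$, while our schedules for Kneser graphs need only $r-4=O(\chi^{-2/3})$. Locating the transition is open, as is the analogue of Theorem 15 for adaptive queries.

## Appendix A. Omitted proof

*Proof of Theorem 6.* Put $q=\chi_c$. We may assume that the graph is connected, by passing to a component with the same $\chi_c$. Suppose that a schedule has ratio $c<\Gamma_r(q)$. Taking $B=\zeta_2$ shows that $c<\zeta_1\zeta_2^{1-1/q}\le\zeta_1^2$.

For each processor, define
$$b_i=t_i-\ln(cx_{i-1})=g_i-\ln c-\ln(1-e^{-g_{i-1}}).$$
By Lemma 3, $b_i\ge\ln(\zeta_1^2/c)-o(1)$, which is positive for large $i$. The processor is late on $(t_i-b_i,t_i)$, so these intervals are disjoint for adjacent processors.

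We claim that the completions of adjacent processors eventually alternate. Suppose that $t'_m<t_i<t_{i+1}<t'_{m+1}$, where primes refer to a neighbour. Disjointness gives $t'_m\le t_i-b_i$ and $t_{i+1}\le\ln(cx'_m)$. Hence, by Lemma 3,
$$\ln(\zeta_1^3/c)-o(1)\le b_i+g_{i+1}\le\ln(cu'_m)\le\ln(c/\zeta_1)+o(1).$$
For large $i$ this contradicts $c<\zeta_1^2$, which proves the claim.

Number the completions of every processor starting from a common large time. The ends of each edge can then be named so that, for all $i$,
$$t'_i-t_i\ge b'_i,\qquad t_{i+1}-t'_i\ge b_{i+1}. \tag{A.1}$$
By connectivity, the $i$-th completions of any two processors are a bounded log-time apart.

Now average over $i\le n$, along a subsequence of $n$ on which all the averages converge. The gaps $g_i$ have the same mean $g\in[\ln\zeta_1,\ln\zeta_2]$ on every processor. By Jensen's inequality, the mean of $b_i$ is at least
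$$\beta=g-\ln c-\ln(1-e^{-g})\ge\ln(4/c)>0.$$
Let $\varphi_j$ be the mean offset of processor $j$ from a fixed processor. By (A.1), every edge $jj'$ satisfies $\beta\le|\varphi_j-\varphi_{j'}|\le g-\beta$. So on a circle of length $g$, the arcs $[\varphi_j-\beta,\varphi_j)$ of adjacent processors are disjoint, and $q\le g/\beta$. With $B=e^g$, this reads $c\ge B^{2-1/q}/(B-1)\ge\Gamma_r(q)$, a contradiction. □
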